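\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Real}{\mathrm{Re}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\whm}{\widehat m}
\newcommand{\bA}{\mathbf A}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bV}{\mathbf V}
\newcommand{\ba}{\mathbf a}
\newcommand{\bh}{\mathbf h}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{\Large\bf A short proof of the oracle inequality for Laplace deconvolution\\ from time domain data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
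Comte, Cuenod, Pensky and Rozenholc estimate the solution of a noisy Laplace convolution equation by a
Laguerre expansion whose length is chosen by penalization. Their main theorem is a non-asymptotic oracle
inequality, from which they deduce that the risk exceeds the oracle risk by at most a factor of order $\log n$.
We give a short, self-contained proof of the inequality, with smaller constants. It consists of a deterministic
comparison of two nested models and one Gaussian integral, and uses no deviation inequality for quadratic forms.
The same two steps yield the asymptotic result, without the theory of banded Toeplitz matrices.

For Gaussian errors the penalty is unchanged. For general sub-Gaussian errors the original oracle inequality
needs a correction: we show that it is false when the constant in the penalty is the squared sub-Gaussian norm $K^2$.
We prove it with an explicit constant of order $K^2\log K$, and this order cannot be lowered.
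The asymptotic result is proved for the original penalty as well.
\end{abstract}

\section{Introduction}

Let the data follow the Laplace convolution model
\begin{equation}\label{eq:model}
y(t_i)=q(t_i)+\sigma\eps_i,\quad i=1,\dots,n,\qquad q(t)=\int_0^t g(t-x)f(x)\,dx,
\end{equation}
with a known kernel $g$, an unknown function $f$ and design points $0\le t_1\le\dots\le t_n\le T$.
The errors are i.i.d., centered, of unit variance, and have a finite sub-Gaussian norm
$K=\sup_{x\ge1}x^{-1/2}(\EE|\eps_1|^x)^{1/x}$ (Vershynin (2012), Definition 5.7).

Comte, Cuenod, Pensky and Rozenholc (2017), referred to below as CCPR, construct estimators $\hat f_m$ of the
projections $f_m$ of $f$ onto the first $m$ Laguerre functions, and select a size $\whm$ by means of a penalty $\pen(m)$.
In the notation recalled in Section~\ref{sec:laguerre}, their Theorem~1 asserts that
\begin{equation}\label{eq:ccpr}
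\EE\|\hat f_{\whm}-f\|_2^2\le\min_{m}\left[9\|f_m-f\|_2^2+6\,\pen(m)+72\,\sigma^2\rho_1^2\frac{T}{mn}\right].
\end{equation}
The penalty contains a constant $\kappa$, which they set to $1$ for Gaussian errors and to $K^2$ otherwise.
Their Theorem~2 concludes, for regular kernels and designs, that the ratio of the risk to the oracle risk is $O(\log n)$.
Our purpose is to prove both results by elementary means. We first review the available arguments.

\subsection*{The minimum contrast approach}

CCPR view $\hat f_m$ as the minimizer of a contrast. They bound the resulting cross term by a supremum over the unit sphere of
a random subspace, and split it into a stochastic part and a part caused by the discrete sampling. The stochastic part is handled by
integrating a deviation inequality for quadratic forms. This inequality is imported from Laurent and Massart (2000) in the
Gaussian case, and from the work of Rudelson and Vershynin (2013) on the Hanson--Wright inequality in general.
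The contrast argument already appears in Comte {\it et al.} (2012), and we know of no different proof of \eqref{eq:ccpr}.

For the asymptotic result, CCPR rely on the theory of banded Toeplitz matrices, including winding numbers and
limits of norms of finite sections. Vareschi (2015) and Benhaddou {\it et al.} (2019) build on the bounds obtained in this way.

\subsection*{Related techniques}

For nested estimators, it is known that the risk can be controlled through the excess of the stochastic error over the penalty.
This is the principle of the risk hull method of Cavalier and Golubev (2006). The closest relative of our
Lemma~\ref{lem:select} is Lemma~2.1 of Comte and Johannes (2012), which concerns a Lepski-type rule and has constants too large
to give \eqref{eq:ccpr}.

We linearize a squared norm by an auxiliary Gaussian vector, as do Hsu {\it et al.} (2012).
From Jeong {\it et al.} (2022) we borrow the comparison of unit-variance errors with Bernoulli--Gaussian variables,
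which they apply after decoupling. They also identified $K^2\log K$ as the optimal scale in concentration
inequalities for such errors, with scaled Bernoulli variables as the extremal example.

\subsection*{Current approach}

The discrete sampling only shifts the noise vector by a fixed vector of bounded length, so it needs no separate remainder term.
Comparing the criterion at $\whm$ and at $m$, coordinate by coordinate, reduces the problem to the expected excess of
a squared norm over the penalty. One Gaussian integral bounds this excess. The outcome is \eqref{eq:ccpr} with
$3$ and $54$ in place of $6$ and $72$.

For Gaussian errors, the estimator and the assumptions are those of CCPR. For other errors we have to change $\kappa$,
because \eqref{eq:ccpr} is in general false with $\kappa=K^2$. We prove it for every sub-Gaussian law,
with a value of $\kappa$ of the smallest possible order.

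Section~\ref{sec:laguerre} describes the estimator and states the oracle inequality, and Section~\ref{sec:asymp} states the
asymptotic result. A brief discussion follows in Section~\ref{sec:discussion}. Section~\ref{sec:proofs} contains the
proofs of the two theorems; that of the oracle inequality is complete in Sections~\ref{sec:proofprop} and~\ref{sec:proofmain}.
The Appendix treats the growth of the variance and the choice of $\kappa$.

\section{Laplace deconvolution in the Laguerre functions basis}\label{sec:laguerre}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm. The symbol $\|\cdot\|_2$ stands for the $L_2(\mathbb R_+)$ norm of a function
or the Frobenius norm of a matrix, and $\rho(\cdot)$ for the spectral norm. Vectors indexed by the design points carry arrows,
as in $\vec y$ and $\vec\eps$, and $[x]_+=\max(x,0)$.

For a power series $b(z)=\sum_{k\ge0}b_kz^k$, let $\cT_m(b)$ be the lower triangular Toeplitz matrix with first column
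$(b_0,\dots,b_{m-1})^T$. It represents multiplication by $b$ modulo $z^m$, so that $\cT_m(bw)=\cT_m(b)\cT_m(w)$.

\subsection{Laguerre coefficients and their estimators}

Fix $a>0$. The Laguerre functions $\phi_k(t)=\sqrt{2a}\,e^{-at}L_k(2at)$, $k\ge0$, are an orthonormal basis of $L_2(\mathbb R_+)$.
They satisfy $|\phi_k|\le\sqrt{2a}$ and
\begin{equation}\label{eq:gen}
\sum_{k\ge0}\phi_k(t)z^k=\frac{\sqrt{2a}}{1-z}\,e^{-t\,s(z)},\qquad s(z)=a\,\frac{1+z}{1-z},\quad |z|<1
\end{equation}
(Abramowitz and Stegun (1964), Chapter 22). Let $f,g\in L_2(\mathbb R_+)$, and write $h^{(k)}=\int_0^\infty h\phi_k$ for the
coefficients of a function $h$. The vectors $\mathbf f_m$ and $\mathbf q_m$ collect the first $m$ coefficients of $f$ and $q$,
and $f_m=\sum_{k<m}f^{(k)}\phi_k$. Put
\[
\bG_m=\cT_m(b),\qquad b(z)=\frac{1-z}{\sqrt{2a}}\sum_{k\ge0}g^{(k)}z^k .
\]
Let $\Phi_M$ be the $n\times M$ matrix with entries $\phi_k(t_i)$, $0\le k<M$. For $1\le m\le M$, the estimator of CCPR is
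$\hat f_m=\sum_{k<m}\hat f^{(k)}\phi_k$, with the vector of coefficients
\begin{equation}\label{eq:estimator}
\widehat{\mathbf f}_m=\sqrt{T/n}\;\bA_m\vec y,\qquad
\bA_m=\sqrt{n/T}\;\bG_m^{-1}\mathbf J_{m,M}(\Phi_M^T\Phi_M)^{-1}\Phi_M^T ,
\end{equation}
where $\mathbf J_{m,M}$ extracts the first $m$ coordinates. This definition presupposes that $g^{(0)}\neq0$ and that $\Phi_M$ has
rank $M$; in particular, $M\le n$.

Since $\bG_M$ is lower triangular, $\bA_m$ consists of the first $m$ rows of $\bA_M$. Hence $\hat f^{(k)}$ does not depend on $m$,
and the norms $v_m=\|\bA_m\|_2$ and $\rho_m=\rho(\bA_m)$ satisfy
\begin{equation}\label{eq:norms}
0<v_1^2=\rho_1^2\le\rho_m^2\le v_m^2\le m\rho_m^2 .
\end{equation}

\subsection{The error of the estimator}

Set
\[
\delta^2=\sigma^2T/n,\qquad D_m=\|f-f_m\|_2^2,\qquad Z_m=\|\widehat{\mathbf f}_m-\mathbf f_m\|^2,
\]
so that $\|\hat f_m-f\|_2^2=D_m+Z_m$. We gather the hypotheses of Theorem~1 of CCPR in one assumption.

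\begin{itemize}
\item[{\bf (A0)}] There are $C_q>0$ and $0<\eta<2$ such that $\sum_k[k^2q^{(k)}]^2\le C_q$,
$n\ge(2aC_q/\sigma^2)^{1/\eta}$, and $M=n^{(1+\eta)/3}$ (rounded up if this is not an integer).
\end{itemize}

\begin{proposition}\label{prop:shift}
Under {\bf (A0)}, there is a non-random $\vec u\in\mathbb R^n$ with $\|\vec u\|^2\le4/3$ such that
\[
\widehat{\mathbf f}_m-\mathbf f_m=\delta\,\bA_m(\vec\eps+\vec u),\qquad m=1,\dots,M.
\]
In particular, $\EE Z_m\le\frac73\,\delta^2v_m^2$.
\end{proposition}

The benchmark is the oracle risk $R_{oracle}=\min_{m\le M}\,[D_m+\delta^2v_m^2]$.

\subsection{Choice of the model size via penalization}

For a constant $\kappa>0$, define
\begin{equation}\label{eq:pen}
\pen(m)=8\delta^2\left[v_m^2+2\kappa\rho_m^2\log(m\rho_m/\rho_1)\right],\qquad
\whm=\arg\min_{1\le m\le M}\left\{-\|\widehat{\mathbf f}_m\|^2+\pen(m)\right\},
\end{equation}
and let $R(\hat f_{\whm})=\EE\|\hat f_{\whm}-f\|_2^2$. We call $\kappa\ge1$ {\it admissible} if
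\begin{equation}\label{eq:adm}
\EE e^{t\eps_1}\le1-p+p\,e^{\kappa t^2/2}\quad\text{for all }t\in\mathbb R,\qquad\text{where } p=\min(1,2/\kappa).
\end{equation}
For Gaussian errors, the value $\kappa=1$ used by CCPR is admissible.

\begin{theorem}\label{th:main}
Let {\bf (A0)} hold and let $\kappa$ be admissible. Then
\[
R(\hat f_{\whm})\le\min_{1\le m\le M}\left[9\|f_m-f\|_2^2+3\,\pen(m)+54\,\sigma^2\rho_1^2\frac{T}{mn}\right].
\]
In particular, \eqref{eq:ccpr} holds.
\end{theorem}

As $\rho_m\le v_m$, a comparison with the oracle follows at once.

\begin{corollary}\label{cor:oracle}
In the setting of Theorem~\ref{th:main}, if $m_0$ attains the minimum in $R_{oracle}$, then
\[
R(\hat f_{\whm})\le24\left[1+2\kappa\log(m_0\rho_{m_0}/\rho_1)\right]R_{oracle}+54\,\delta^2\rho_1^2/m_0 .
\]
\end{corollary}

The next two statements are not used in the proof of Theorem~\ref{th:main}. The first shows that the theorem covers all
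sub-Gaussian errors. The second shows that the change of $\kappa$ is unavoidable.

\begin{proposition}\label{prop:kappa}
For any errors as in \eqref{eq:model}, the value $\kappa=30K^2\log(2eK^2)$ is admissible.
Moreover, $\EE e^{t\eps_1}\le e^{2K^2t^2}$ for all $t$.
\end{proposition}

\begin{proposition}\label{prop:counter}
Let $\kappa=K^2$, or more generally let $\kappa$ be any function of $K$ which is $o(K^2\log K)$ as $K\to\infty$.
Then \eqref{eq:ccpr} fails for some model that satisfies {\bf (A0)} and has bounded symmetric errors.
The same is true with any other absolute constants in place of $9$, $6$ and $72$.
\end{proposition}

\section{Asymptotic upper bounds for the risk}\label{sec:asymp}

\subsection{Assumptions}

Now let $n\to\infty$ with $f$, $g$, $a$, $\sigma$, $\eta$, $\kappa$ and the law of the errors fixed. The design and $T$ may depend on $n$.
Let $G$ be the Laplace transform of $g$, and let $\mathbf\Omega_m$ be the upper left $m\times m$ block of
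$(n/T)(\Phi_M^T\Phi_M)^{-1}$. The conditions of CCPR are as follows, with $\partial$ denoting differentiation.

\begin{itemize}
\item[{\bf (A1)}] For some $r\ge1$, the kernel is $r$ times differentiable, $g$ and $\partial^rg$ are integrable on $\mathbb R_+$,
$\partial^jg(0)=0$ for $0\le j\le r-2$, and $\partial^{r-1}g(0)=B_r\ne0$.
\item[{\bf (A2)}] $G(s)\ne0$ for every finite $s$ with $\Real s\ge0$.
\item[{\bf (A3)}] For $n>n_0$ and $m\le M$, the eigenvalues of $\mathbf\Omega_m$ lie in a fixed interval
$[\lambda_1,\lambda_2]\subset(0,\infty)$.
\end{itemize}

\subsection{Asymptotic near-optimality}

Under these conditions, Lemma~\ref{lem:growth} in the Appendix gives positive constants $C_1$, $C_2$ such that
\begin{equation}\label{eq:growth}
C_1m^{2r}\le\rho_m^2\le v_m^2\le C_2m^{2r},\qquad 1\le m\le M,\quad n>n_0 .
\end{equation}
For admissible $\kappa$, Corollary~\ref{cor:oracle} then bounds $R(\hat f_{\whm})/R_{oracle}$ by $48\kappa(r+1)\log n+O(1)$.
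The following statement also covers the original choice of $\kappa$, admissible or not.

\begin{theorem}\label{th:asymp}
Let {\bf (A0)}--{\bf (A3)} hold, and let $\kappa=1$ for Gaussian errors and $\kappa=K^2$ otherwise. Then
\[
\frac{R(\hat f_{\whm})}{R_{oracle}}\le96\,\kappa\,(r+1)^2\log n+O(1),\qquad n\to\infty .
\]
\end{theorem}

\begin{remark}
{\rm This is Theorem~2 of CCPR, without their condition $T/n\to0$. They write the leading constant as $C(r)$.
For non-Gaussian errors we understand this with $\kappa$ held fixed, since their own bound (see their Corollary~1) also carries the factor $\kappa$.
We do not claim a constant that is uniform in $\kappa$.}
\end{remark}

\section{Discussion}\label{sec:discussion}

After Proposition~\ref{prop:shift}, the proof of Theorem~\ref{th:main} uses only the nesting of the matrices $\bA_m$,
a Gaussian integral and scalar inequalities. The contrast process, the suprema over spheres, the second remainder term and the
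integration of tail probabilities are no longer needed. Nor is the Hanson--Wright inequality, the deepest ingredient of the
original argument. For \eqref{eq:growth} we keep the factorization of $b$ found by CCPR, but Parseval's identity replaces
the theory of Toeplitz matrices.

The difficulty with $\kappa=K^2$ originates in the deviation inequality that CCPR quote. They use it with the scale $K^2$, whereas
Theorem~2.1 of Rudelson and Vershynin (2013) provides a multiple of $K^4$. Proposition~\ref{prop:counter} does not
conflict with Theorem~\ref{th:asymp}, because the term $O(1)$ there may depend on the law of the errors.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:shift}}\label{sec:proofprop}

Let $h$ be bounded or square integrable. On compact subsets of the unit disc, $\Real s(z)$ has a positive lower bound.
We may therefore differentiate under the integral sign, and \eqref{eq:gen} gives the Taylor expansion
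\begin{equation}\label{eq:laplace}
\frac{\sqrt{2a}}{1-z}\int_0^\infty h(t)e^{-t\,s(z)}dt=\sum_{k\ge0}h^{(k)}z^k,\qquad|z|<1 .
\end{equation}
With $h=g$ this reads $b(z)=G(s(z))$. The function $q$ is bounded and continuous, and its Laplace transform is the product of
those of $g$ and $f$. Thus $\sum q^{(k)}z^k=b(z)\sum f^{(k)}z^k$, that is, $\mathbf q_m=\bG_m\mathbf f_m$.

By {\bf (A0)}, the Laguerre series of $q$ converges uniformly. Its sum is $q$, by \eqref{eq:laplace} and uniqueness of the Laplace
transform. Hence
\[
\vec y=\Phi_M\mathbf q_M+\sigma(\vec\eps+\vec u),\qquad u_i=\sigma^{-1}\sum_{k\ge M}q^{(k)}\phi_k(t_i).
\]
Substitution in \eqref{eq:estimator} gives the stated identity. By the Cauchy--Schwarz inequality and {\bf (A0)},
\[
\|\vec u\|^2\le\frac{2aC_qn}{\sigma^2}\sum_{k\ge M}k^{-4}\le n^{1+\eta}\left(\frac1{M^4}+\frac1{3M^3}\right)\le\frac43 .
\]
Finally, $\EE Z_m=\delta^2(v_m^2+\|\bA_m\vec u\|^2)\le\frac73\delta^2v_m^2$. \qed

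\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

The proof rests on two lemmas. They contain free parameters so that they can serve for Theorem~\ref{th:asymp} too.
Both assume {\bf (A0)}, and neither requires $\kappa$ to be admissible.

\begin{lemma}\label{lem:select}
Let $c\ge3$ and $\alpha=c/(c+1)$. Then, for every $m\le M$,
\[
R(\hat f_{\whm})\le c^2D_m+c\,\pen(m)+(c+1)\sum_{k=m+1}^M\EE\left[Z_k-\alpha^2\pen(k)\right]_+ .
\]
\end{lemma}

\noindent{\bf Proof.}
Write $k=\whm$, so that the loss is $D_k+Z_k$.

If $k\le m$, the definition of $\whm$ gives $\sum_{k\le j<m}(\hat f^{(j)})^2\le\pen(m)$.
Therefore $D_k-D_m\le2\,\pen(m)+2(Z_m-Z_k)$, and
\[
D_k+Z_k\le D_m+2\,\pen(m)+2Z_m .
\]
If $k>m$, the definition of $\whm$ and the inequality $(x+y)^2\le(c+1)x^2+y^2/\alpha$ give
\[
\pen(k)-\pen(m)\le\sum_{m\le j<k}(\hat f^{(j)})^2\le(c+1)(D_m-D_k)+Z_k/\alpha .
\]
Multiply by $c\alpha=(c+1)\alpha^2$ and add $D_k+Z_k$ to both sides. Since $c^2\ge1$, we get
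\[
D_k+Z_k\le c^2D_m+c\alpha\,\pen(m)+(c+1)\left[Z_k-\alpha^2\pen(k)\right].
\]
As $c\alpha\ge2$, in both cases the loss is at most
\[
c^2D_m+c\alpha\,\pen(m)+2Z_m+(c+1)\sum_{j=m+1}^M\left[Z_j-\alpha^2\pen(j)\right]_+ .
\]
Take expectations, and use $2\EE Z_m\le\frac7{12}\pen(m)\le\alpha\,\pen(m)$ and $c\alpha+\alpha=c$. \qed

\begin{lemma}\label{lem:moment}
Suppose that $\EE e^{t\eps_1}\le1-p+p\,e^{\tau t^2/2}$ for all $t$, where $0<p\le1$ and $\tau>0$.
Let $0<\beta<1$, $\gamma=(1-\beta)^{-1/2}$ and $\mu_k=\beta/(2\tau\delta^2\rho_k^2)$. Then
\[
\log\EE e^{\mu_kZ_k}\le\frac{2\beta}{3\tau(1-\beta)}+p\,(\gamma-1)\frac{v_k^2}{\rho_k^2}.
\]
\end{lemma}

\noindent{\bf Proof.}
Let $\ba_1,\dots,\ba_n$ be the columns of $\bA_k/\rho_k$, so that $\sum_i\ba_i\ba_i^T\le\bI$ and $\|\ba_i\|\le1$.
Take a standard Gaussian vector $\zeta\in\mathbb R^k$ and Bernoulli$(p)$ variables $\xi_1,\dots,\xi_n$, independent of each other
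and of $\vec\eps$. Put
\[
\bH=\beta\sum_i\xi_i\ba_i\ba_i^T,\qquad\bh=\sqrt{\beta/\tau}\,\sum_iu_i\ba_i .
\]
Then $0\le\bH\le\beta\bI$ and $\|\bh\|^2\le4\beta/(3\tau)$. By Proposition~\ref{prop:shift}, $\mu_kZ_k=\|\mathbf x\|^2/2$ with
$\mathbf x=\bh+\sqrt{\beta/\tau}\sum_i\eps_i\ba_i$, and $e^{\|\mathbf x\|^2/2}=\EE_\zeta e^{\zeta^T\mathbf x}$.
The hypothesis says that $\EE e^{t\eps_i}\le\EE e^{\xi_i\tau t^2/2}$. Integrating first over $\vec\eps$ and then over $\zeta$, we obtain
\[
\EE e^{\mu_kZ_k}\le\EE\exp\left(\zeta^T\bh+\tfrac12\zeta^T\bH\zeta\right)
=\EE\left[\det(\bI-\bH)^{-1/2}\exp\left(\tfrac12\bh^T(\bI-\bH)^{-1}\bh\right)\right].
\]
The last exponent is at most $2\beta/[3\tau(1-\beta)]$. For the determinant, use the convexity inequality
$y^x\le1+x(y-1)$, valid for $y>0$ and $0\le x\le1$. Apply it first with $y=1-\beta$ to the eigenvalues $x$ of $\bH/\beta$,
and then with $y=\gamma$:
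\[
\det(\bI-\bH)^{-1/2}\le\gamma^{\Tr(\bH)/\beta}=\prod_i\gamma^{\xi_i\|\ba_i\|^2}\le\prod_i\left[1+(\gamma-1)\xi_i\|\ba_i\|^2\right].
\]
The mean of the last product is at most $\exp[p(\gamma-1)\sum_i\|\ba_i\|^2]$, and $\sum_i\|\ba_i\|^2=v_k^2/\rho_k^2$. \qed

\medskip
The two lemmas are linked by the inequality
\begin{equation}\label{eq:plus}
[x-t]_+\le\mu^{-1}e^{-\mu t}\left(e^{\mu x}-1\right),\qquad x,t\ge0,\quad\mu>0 .
\end{equation}
It holds because the right-hand side is nonnegative and $\mu(x-t)\le e^{\mu(x-t)}-1\le e^{\mu(x-t)}-e^{-\mu t}$.

\medskip
\noindent{\bf Proof of Theorem~\ref{th:main}.}
Take $c=3$, $\beta=2/3$, $\tau=\kappa$ and $p$ as in \eqref{eq:adm}. Then $\alpha=3/4$, $\mu_k^{-1}=3\kappa\delta^2\rho_k^2$, and
\[
\mu_k\alpha^2\pen(k)=x_k+3\log(k\rho_k/\rho_1),\qquad x_k=\frac{3v_k^2}{2\kappa\rho_k^2}\le\frac{3k}{2\kappa}.
\]
Since $p(\sqrt3-1)\le3/(2\kappa)$, Lemma~\ref{lem:moment} gives $\EE e^{\mu_kZ_k}\le e^{4/(3\kappa)+x_k}$.
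Since $\kappa\ge1$ and $e^{4/3}<4$, we have $e^{4/(3\kappa)}-e^{-x_k}\le3/\kappa+x_k\le9k/(2\kappa)$.
Hence, by \eqref{eq:plus} and $\rho_1\le\rho_k$,
\[
\EE\left[Z_k-\alpha^2\pen(k)\right]_+\le3\kappa\delta^2\rho_k^2\left(\frac{\rho_1}{k\rho_k}\right)^3\left(e^{4/(3\kappa)}-e^{-x_k}\right)
\le\frac{27\,\delta^2\rho_1^2}{2k^2}.
\]
Insert this in Lemma~\ref{lem:select} and use $\sum_{k>m}k^{-2}\le1/m$. \qed

\subsection{Proof of Theorem~\ref{th:asymp}}

Below, $C$ denotes constants that do not depend on $n$, $m$ or $k$. Lemma~\ref{lem:moment} applies with $p=1$ and $\tau=4\kappa$.
This is clear for Gaussian errors and follows from Proposition~\ref{prop:kappa} otherwise.
Take $c=6(r+1)$ and $\beta=\alpha$. By \eqref{eq:growth}, the ratio $v_k/\rho_k$ is bounded, so $\EE e^{\mu_kZ_k}\le C$.
Also, $\mu_k\alpha^2\pen(k)\ge2\alpha^3\log(k\rho_k/\rho_1)$. Thus \eqref{eq:plus} and \eqref{eq:growth} give
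\[
\EE\left[Z_k-\alpha^2\pen(k)\right]_+\le C\delta^2k^{2r-2(r+1)\alpha^3}.
\]
The exponent is less than $-1$, because $\alpha^3>1-3/c=1-1/(2r+2)$. The sum in Lemma~\ref{lem:select} is therefore at most
$C\delta^2$, while $R_{oracle}\ge C_1\delta^2$. By \eqref{eq:growth} and $m\le n$,
\[
\pen(m)\le\delta^2v_m^2\left[16\kappa(r+1)\log n+C\right].
\]
Lemma~\ref{lem:select}, applied to the $m$ that attains $R_{oracle}$, completes the proof. \qed

\appendix

\section{Supplementary materials}

\subsection{Growth of $\rho_m^2$ and $v_m^2$}

\begin{lemma}\label{lem:growth}
Assumptions {\bf (A1)}--{\bf (A3)} imply \eqref{eq:growth}.
\end{lemma}

\noindent{\bf Proof.}
Integration by parts gives $s^rG(s)=B_r+\int_0^\infty e^{-st}\partial^rg(t)\,dt$ for $\Real s>0$, and by continuity for $\Real s\ge0$.
The Laplace transform of an integrable function tends to zero as $|s|\to\infty$ in this closed half-plane, as one sees by
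approximation with step functions. Thus $(s+a)^rG(s)$ is continuous there, has no zeros by {\bf (A2)}, and tends to $B_r\neq0$
at infinity. Since $b(z)=G(s(z))$ and $s(z)+a=2a/(1-z)$, the holomorphic function
\[
w(z)=(1-z)^{-r}b(z)
\]
satisfies $W^{-1}\le|w|\le W$ in the unit disc, for some finite $W$.

By Parseval's identity on circles of radius tending to one, multiplication by $w$ or by $1/w$ increases the $\ell_2$ norm of the coefficients
of a polynomial by a factor of at most $W$. So $\cT_m(w)$ and its inverse $\cT_m(1/w)$ have spectral norms at most $W$.
Moreover, $\cT_m(w)\bG_m^{-1}=\bV^r$, where $\bV=\cT_m(1/(1-z))$ is the lower triangular matrix of ones.
As $\bA_m\bA_m^T=\bG_m^{-1}\mathbf\Omega_m\bG_m^{-T}$, assumption {\bf (A3)} yields
\[
\lambda_1W^{-2}\rho^2(\bV^r)\le\rho_m^2\le v_m^2\le\lambda_2W^2\|\bV^r\|_2^2 .
\]
Here $\|\bV^r\|_2\le\|\bV\|_2^r\le m^r$. The $j$-th coordinate of $\bV^r(1,\dots,1)^T$ is $\binom{j+r-1}{r}\ge j^r/r!$, so
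\[
\rho^2(\bV^r)\ge\frac1m\sum_{j=1}^m\frac{j^{2r}}{(r!)^2}\ge\frac{m^{2r}}{(2r+1)(r!)^2}.
\]
This proves \eqref{eq:growth}. \qed

\subsection{The constant in the penalty}

\noindent{\bf Proof of Proposition~\ref{prop:kappa}.}
Since $e^x\le1+x+2(\cosh x-1)$ and $\EE\eps_1=0$,
\begin{equation}\label{eq:cosh}
\EE e^{t\eps_1}\le1+2\sum_{k\ge1}\frac{t^{2k}\,\EE\eps_1^{2k}}{(2k)!}.
\end{equation}
The bounds $\EE\eps_1^{2k}\le(2kK^2)^k$ and $(2k)!\ge2k^kk!$ now give $\EE e^{t\eps_1}\le e^{2K^2t^2}$.

Next, $2K^2\ge\EE\eps_1^2=1$, so $\ell=\log(2eK^2)\ge1$ and $\kappa=30K^2\ell\ge2$. For $k\ge2$ put $j=(k-1)\ell$.
Then $j+1\le k\ell$, $(j+1)^{1/j}\le2$ and $(2K^2)^{1/j}\le e$. Lyapunov's inequality under the probability measure
$\eps_1^2\,d\mathbb P$ gives
\[
\left(\EE\eps_1^{2k}\right)^{1/(k-1)}\le\left(\EE|\eps_1|^{2j+2}\right)^{1/j}\le\left[2(j+1)K^2\right]^{1+1/j}\le4eK^2\ell k\le\kappa k/e .
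\]
As $(k/e)^{k-1}\le k!\le(2k-1)!!$, we have $\EE\eps_1^{2k}\le(2k-1)!!\,\kappa^{k-1}$, and this is also true for $k=1$.
So the right-hand side of \eqref{eq:cosh} is at most $1+(2/\kappa)(e^{\kappa t^2/2}-1)$, which is \eqref{eq:adm}. \qed

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:counter}.}
Take $f=0$, $n=4$, $\eta=1/2$, $M=2$ and distinct design points. Then {\bf (A0)} holds with a small $C_q$.
The choice $m=1$ shows that the right-hand side of \eqref{eq:ccpr} is at most $120\,\delta^2\rho_1^2$.
Let $g=\phi_0+(1-\theta)\phi_1$, so that
\[
\bG_2^{-1}=\sqrt{2a}\begin{pmatrix}1&0\\ \theta&1\end{pmatrix}.
\]
The first row of $\bA_2$ does not depend on $\theta$, while the norm of the second row tends to infinity with $\theta$.
Fix $\theta$ such that $v_2^2>120\rho_1^2$.

For $L\ge2$, let $\eps_1$ take each of the values $\pm\sqrt L$ with probability $1/(2L)$, and vanish otherwise. Then
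\[
K^2=\sup_{x\ge1}x^{-1}L^{1-2/x}=\frac{L}{2e\log L},
\]
so $\kappa=o(L)$ and $\pen(2)=o(L)$ as $L\to\infty$. Since $f=0$, the loss equals $Z_{\whm}$, and the definition of $\whm$ gives
$Z_{\whm}\ge Z_2-\pen(2)$.

The event that $\eps_i$ is the only nonzero error has probability $L^{-1}(1-1/L)^3$. On this event, $Z_2$ is $L\delta^2$ times the
squared norm of the $i$-th column of $\bA_2$. Summing over these four disjoint events, we get
\[
R(\hat f_{\whm})\ge(1-1/L)^3\left[\delta^2v_2^2-4\,\pen(2)/L\right]\longrightarrow\delta^2v_2^2>120\,\delta^2\rho_1^2 .
\]
Thus \eqref{eq:ccpr} fails for large $L$. Other constants in \eqref{eq:ccpr} only change the number $120$, and are handled by
taking $\theta$ larger. \qed

\end{document}
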